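\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Regret}{\mathrm{Regret}}

\title{A Short Regret Proof for Posterior Sampling\\ in Continuing Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuing PSRL tosses a coin at every timestep to decide whether to redraw its model from the posterior. Xu, Dong, and Van Roy showed that its Bayesian regret over $T$ steps is $\tilde O(\tau S\sqrt{AT})$, with $S$ states, $A$ actions, and reward averaging time $\tau$. We give a short proof of this theorem for the same algorithm and the same priors. Regret telescopes into the total error of the sampled model along the trajectory. We count the steps at which this error exceeds $\eps$, and integrate over $\eps$. The proof needs no discounted regret, confidence sets, bound on episode lengths, or count-doubling argument, and its only concentration tool is Hoeffding's lemma. It gives the slightly sharper bound $13\tau\sqrt{SAT(S+\log T)}$, and a different choice of one threshold removes the logarithm of $T$.
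\end{abstract}

\section{Introduction}

An agent that learns from a single unbroken stream of experience has to decide for itself when to change its plan. The question is pressing for posterior sampling for reinforcement learning (PSRL) \citep{Thompson1933,Strens2000,Osband2013}, which explores by committing to one randomly drawn model for a whole episode. Continuing PSRL \citep{Xu2024} answers it with a coin: keep the current model with probability $\gamma$, and plan with discount factor $\gamma$. The main theorem of that paper is that the choice $\gamma=1-\sqrt{SA/T}$ has Bayesian regret $\tilde O(\tau S\sqrt{AT})$.

The original proof, the only one we know of, is organized around the intervals between resamplings. It introduces a discounted regret, transfers it to the sampled models, and expands each term over a geometric horizon. It then builds confidence sets and separately treats their failures, the unusually long intervals, and the intervals in which a visitation count doubles. Finally, it sums the confidence widths and converts discounted regret back to undiscounted regret.

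Analyses of related algorithms share much of this machinery. \citet{Ouyang2017} telescope the Bellman equation step by step, as we will. They then sum confidence widths, relying on a rule that forces resampling whenever a count doubles. \citet{Tang2026} treat deterministic schedules, and their bound pays for the longest episode. \citet{Goo2026} obtain the minimax leading term for finite-horizon PSRL by adding a variance recursion to Bernstein-type confidence sets. None of these results concerns random resampling or discounted planning.

In this paper, we work with one timestep and one accuracy level $\eps$ at a time. At a fixed timestep, the discount factor in the Bellman equation is exactly the probability that the model survives, so the undiscounted regret telescopes directly. At a fixed accuracy, a state-action pair is learned once its count passes a single threshold, so acting on stale samples costs one geometric waiting time per pair. That observation replaces the treatment of both long intervals and doubling counts. Fixing the accuracy also lets us compare the sample with the truth by multiplying two exponential statistics, in which the observed transitions cancel. No union bound over times or sample sizes is then needed.

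The contribution is this route, and several of its ingredients are known. Lemma~\ref{lem:span} is due to \citet{Wei2020}, and Lemma~\ref{lem:telescope} adapts the telescoping of \citet{Jaksch2010} and \citet{Ouyang2017}. Transferring a concentration bound from the truth to a posterior sample is the idea behind \citet{Osband2013} and the Bayesian Chernoff bound of \citet{Sellke2023}. Lemma~\ref{lem:contraction} is a version for adaptively collected data, with a union bound over subsets as in \citet{Weissman2003}. Visit thresholds go back to \citet{Kearns2002} and \citet{Brafman2002}, and regret bounds are derived from error counts at all scales by \citet{Russo2013} and \citet{Dann2017}. We prove every step below from textbook dynamic programming and Hoeffding's lemma.

\section{Problem Formulation}

The setting is that of \citet{Xu2024}. The state space $\mc S$ and action space $\mc A$ have finite sizes $S$ and $A$. The reward function $r:\mc S\times\mc A\to[0,1]$ and the initial state $S_0$ are known. The transition kernel $\rho$ is drawn from a prior, under which its rows may be arbitrarily dependent. At time $t$, the agent selects $A_t$, receives $R_{t+1}=r(S_t,A_t)$, and moves to $S_{t+1}\sim\rho(\cdot\mid S_t,A_t)$. The history is $\mc H_t=(S_0,A_0,\dots,A_{t-1},S_t)$.

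We write $z=(s,a)$ for a state-action pair and $Z_t=(S_t,A_t)$. Let $N_t(z)$ be the number of times $i<t$ with $Z_i=z$. For a kernel $q$ and $f:\mc S\to\mathbb R$, put $qf(z)=\sum_{s'}q(s'\mid z)f(s')$. Logarithms are natural.

\medskip\noindent\textbf{Regret.}
A kernel $q$ is \emph{weakly communicating} if, apart from states that are transient under every policy, each state can be reached from each other state under some stationary policy. Its optimal average reward is then a constant $\lambda_q$, and the optimality equation
\begin{equation}\label{eq:optimality}
\lambda_q+v(s)=\max_{a\in\mc A}\{r(s,a)+qv(s,a)\},\qquad s\in\mc S,
\end{equation}
has a solution $v$ \citep[Chapters 8 and 9]{Puterman1994}. We bound the expectation of
\[
\Regret(T)=\sum_{t=0}^{T-1}(\lambda_\rho-R_{t+1})
\]
over the prior, the transitions, and the agent's randomization.

\medskip\noindent\textbf{Reward averaging time.}
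\citet{Xu2024} let $\tau$ bound the reward averaging time of an optimal policy. They identify this quantity with the span of $v$, both where they define it and in the proof of their Lemma 2.4. Since $v$ can be shifted by a constant, their hypothesis reads as follows.

\begin{assumption}\label{ass}
Almost surely, $\rho$ is weakly communicating, and \eqref{eq:optimality} with $q=\rho$ has a solution $v:\mc S\to[0,\tau]$.
\end{assumption}

If $\tau$ is instead taken literally as a bound on the averaging times of the optimal policies, the assumption holds with $2\tau$, so our bounds change by a factor of two. Appendix~\ref{app:tau} gives the details.

\section{Continuing PSRL Algorithm}

Fix $\gamma\in[0,1)$ and write $p=1-\gamma$.

\medskip\noindent\textbf{Discounted value.}
Let $V_q$ be the optimal $\gamma$-discounted value function of a weakly communicating kernel $q$, and center it as $h_q=V_q-\lambda_q/p$. The discounted Bellman equation says that $h_q$ is the fixed point of the monotone contraction
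\begin{equation}\label{eq:bellman}
(\mc Tf)(s)=\max_{a\in\mc A}\{r(s,a)+\gamma\,qf(s,a)\}-\lambda_q.
\end{equation}
A $\gamma$-discounted-optimal policy selects only actions that attain this maximum for $f=h_q$ \citep[Chapter 6]{Puterman1994}.

\begin{lemma}\label{lem:span}
If \eqref{eq:optimality} has a solution $v:\mc S\to[0,\tau]$, then $|h_q|\le\tau$.
\end{lemma}

\begin{proof}
We have $\gamma v\le v$ and $\gamma(v-\tau)\ge v-\tau$, so \eqref{eq:optimality} gives $\mc Tv\le v$ and $\mc T(v-\tau)\ge v-\tau$. Iterating $\mc T$ yields $v-\tau\le h_q\le v$.
\end{proof}

\subsection{The Algorithm}

Set $X_0=0$. Let $X_1,X_2,\dots$ be $\mathrm{Bernoulli}(\gamma)$ coins, independent of one another and of all other sources of randomness. At each time $t=0,1,\dots$, Continuing PSRL does the following.
\begin{enumerate}
\item If $X_t=0$, it draws $\rho_t$ from the posterior $\Prob(\rho\in\cdot\mid\mc H_t)$ and computes a $\gamma$-discounted-optimal policy for $\rho_t$. If $X_t=1$, it keeps its policy and sets $\rho_t=\rho_{t-1}$.
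\item It selects $A_t$ according to that policy.
\end{enumerate}

\section{Main Results}

The second statement below implies the main theorem of \citet[Theorem 4.1]{Xu2024}. The condition $T\ge SA$ only ensures that their choice of $\gamma$ is nonnegative.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $T\ge1$ and $\gamma=1-p\in[0,1)$, Continuing PSRL satisfies
\begin{equation}\label{eq:general}
\E[\Regret(T)]\le\tau\left(2+pT+\frac{4SA}{p}+4\sqrt{2SAT\log(2^ST)}\right).
\end{equation}
In particular, if $T\ge SA$ and $\gamma=1-\sqrt{SA/T}$, then
\[
\E[\Regret(T)]\le13\,\tau\sqrt{SAT(S+\log T)}=\tilde O\big(\tau S\sqrt{AT}\big).
\]
\end{theorem}

The same argument, tuned differently, shows that the logarithm of the horizon is unnecessary.

\begin{proposition}\label{prop:nolog}
Under Assumption~\ref{ass}, if $T\ge SA$ and $\gamma=1-\sqrt{SA/T}$, then
\[
\E[\Regret(T)]\le23\,\tau\sqrt{SAT(S+\log A)}.
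\]
\end{proposition}

\section{Analysis}

Let $\sigma_t=\max\{u\le t:X_u=0\}$ be the time at which $\rho_t$ was drawn. The event $\{\sigma_t=u\}$ depends only on the coins $X_u,\dots,X_t$, which are independent of $(\rho,\mc H_u)$. On this event, $\rho_t$ is a draw from the posterior given $\mc H_u$. Therefore,
\begin{equation}\label{eq:match}
\text{given $\sigma_t=u$, both $(\rho,\mc H_u)$ and $(\rho_t,\mc H_u)$ have the unconditional law of $(\rho,\mc H_u)$.}
\end{equation}
In particular, $\rho_t$ has the same law as $\rho$. We measure its error at a pair $z$ in total variation:
\[
\delta_t(z)=\max_{B\subseteq\mc S}\big(\rho_t(B\mid z)-\rho(B\mid z)\big)=\tfrac12\big\|\rho_t(\cdot\mid z)-\rho(\cdot\mid z)\big\|_1\in[0,1].
\]
The first lemma reduces regret to these errors.

\begin{lemma}\label{lem:telescope}
$\displaystyle\E[\Regret(T)]\le\tau(2+pT)+2\tau\sum_{t=0}^{T-1}\E[\delta_t(Z_t)]$.
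\end{lemma}

\begin{proof}
Write $h_t=h_{\rho_t}$. By \eqref{eq:match} and Lemma~\ref{lem:span}, $\E[\lambda_{\rho_t}]=\E[\lambda_\rho]$ and $|h_t|\le\tau$ almost surely. The action $A_t$ attains the maximum in \eqref{eq:bellman} for $\rho_t$, so
\[
\lambda_{\rho_t}-R_{t+1}=\gamma\,\rho_th_t(Z_t)-h_t(S_t)\le\gamma\,\rho h_t(Z_t)-h_t(S_t)+2\tau\delta_t(Z_t).
\]
The state $S_{t+1}$ is drawn from $\rho(\cdot\mid Z_t)$. The independent coin $X_{t+1}$ has mean $\gamma$, and $h_{t+1}=h_t$ when $X_{t+1}=1$. Hence
\[
\gamma\,\E[\rho h_t(Z_t)]=\E[X_{t+1}h_t(S_{t+1})]=\E[X_{t+1}h_{t+1}(S_{t+1})]\le\E[h_{t+1}(S_{t+1})]+p\tau.
\]
Take expectations in the first display, substitute the second, and sum over $t$. The value terms telescope to $\E[h_T(S_T)-h_0(S_0)]\le2\tau$.
\end{proof}

The second lemma says that a model drawn after many visits to $z$ is rarely wrong at $z$.

\begin{lemma}\label{lem:contraction}
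For every time $t$, pair $z$, and real numbers $n,\eps>0$,
\[
\Prob\big(N_{\sigma_t}(z)\ge n,\ \delta_t(z)>\eps\big)\le2^Se^{-n\eps^2/2}.
\]
\end{lemma}

\begin{proof}
Fix $u\le t$ and write $N=N_u(z)$. For $B\subseteq\mc S$, let $N^B$ count those of the $N$ visits that were followed by a state in $B$. For a kernel $q$, define the following function of $(q,\mc H_u)$:
\[
M(q,B)=\exp\Big(2\eps\big(N^B-Nq(B\mid z)\big)-N\eps^2/2\Big).
\]
Hoeffding's lemma states that $\E[e^{\eta(Y-\E Y)}]\le e^{\eta^2/8}$ for every real $\eta$ and random variable $Y\in[0,1]$ \citep{Hoeffding1963}. With $\eta=2\eps$, it shows that each visit to $z$ multiplies $M(\rho,B)$ by a factor whose mean, given $\rho$ and the past, is at most one. Thus $\E[M(\rho,B)]\le1$ for every $B$.

Now condition on $\sigma_t=u$. By \eqref{eq:match}, both $M(\rho,B)$ and $M(\rho_t,B^c)$ have mean at most one, and hence so does their geometric mean. Since $N^B+N^{B^c}=N$, that geometric mean is
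\[
\sqrt{M(\rho,B)\,M(\rho_t,B^c)}=\exp\Big(N\eps\big(\rho_t(B\mid z)-\rho(B\mid z)-\eps/2\big)\Big).
\]
If $N\ge n$ and $\delta_t(z)>\eps$, it exceeds $e^{n\eps^2/2}$ for some $B$. Apply Markov's inequality to each of the $2^S$ sets, and average over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m(\eps)$ be the expected number of times $t<T$ at which $\delta_t(Z_t)>\eps$. Fix a pair $z$ and a real threshold $n>0$. Every such time with $Z_t=z$ falls into one of three cases.

\smallskip\noindent\textbf{First case: $N_{t+1}(z)<n$.}
This holds at fewer than $n$ visits to $z$.

\smallskip\noindent\textbf{Second case: $N_{\sigma_t}(z)<n\le N_{t+1}(z)$.}
Call this event $W_t$. The threshold has been reached, and the agent is waiting for its next resampling. If $W_t$ occurs and $X_{t+1}=0$, then no later $W_{t'}$ occurs. Since $X_{t+1}$ is independent of $W_t$,
\[
p\sum_t\Prob(W_t)=\sum_t\Prob(W_t,\ X_{t+1}=0)\le1.
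\]

\noindent\textbf{Third case: $N_{\sigma_t}(z)\ge n$.}
By Lemma~\ref{lem:contraction}, this case contributes at most $2^STe^{-n\eps^2/2}$ to $m(\eps)$.

\smallskip
Adding the three cases over all pairs gives, for all $n,\eps>0$,
\begin{equation}\label{eq:count}
m(\eps)\le SA\Big(n+\frac1p+2^STe^{-n\eps^2/2}\Big).
\end{equation}
Put $\ell=\log(2^ST)$ and choose $n=2\ell/\eps^2$, so that the last term in parentheses equals $1\le1/p$. We also have $m(\eps)\le T$, and so
\[
\sum_{t=0}^{T-1}\E[\delta_t(Z_t)]=\int_0^1m(\eps)\,d\eps
\le\frac{2SA}{p}+\int_0^\infty\min\Big\{T,\frac{2SA\ell}{\eps^2}\Big\}\,d\eps
=\frac{2SA}{p}+2\sqrt{2SAT\ell}.
\]
Lemma~\ref{lem:telescope} now gives \eqref{eq:general}. For $p=\sqrt{SA/T}$, we have $pT=SA/p=\sqrt{SAT}$. The second statement follows from $\ell\le S+\log T$ and $2+1+4+4\sqrt2<13$.
\end{proof}

\subsection{Removing the Logarithm of the Horizon}

To prove Proposition~\ref{prop:nolog}, we let the logarithm in the threshold depend on $\eps$. This device comes from the bandit analyses of \citet{Audibert2009} and \citet{Bubeck2013}.

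\begin{proof}[Proof of Proposition~\ref{prop:nolog}]
Let $L=S+\log A$ and $\eps_0=\sqrt{SAL/T}$. For $\eps<\eps_0$, use $m(\eps)\le T$. For $\eps\ge\eps_0$, use \eqref{eq:count} with $n=2\log(2^ST\eps^2)/\eps^2>0$. This gives
\begin{align*}
\int_0^1m(\eps)\,d\eps
&\le\frac{SA}{p}+T\eps_0+SA\int_{\eps_0}^\infty\frac{2\log(2^ST\eps^2)+1}{\eps^2}\,d\eps\\
&=\frac{SA}{p}+\sqrt{SATL}\left(1+\frac{2\log(2^SSAL)+5}{L}\right).
\end{align*}
Applying $\log x\le x/e$ to $S$ and $L$ shows that $\log(2^SSAL)\le(\log2+2/e)L\le3L/2$. The last factor in parentheses is therefore at most $9$. By Lemma~\ref{lem:telescope}, the expected regret is at most $\tau(2+3\sqrt{SAT}+18\sqrt{SATL})\le23\tau\sqrt{SATL}$.
\end{proof}

\section{Conclusion}

We derived the regret bound for Continuing PSRL from one telescoping sum and the count \eqref{eq:count}. The resampling probability enters in just two places. Changing models costs $p\tau$ per step, and waiting for a fresh model costs $O(\tau/p)$ per state-action pair. Balancing these two costs gives the choice $p=\sqrt{SA/T}$ of \citet{Xu2024}. The remaining term is the statistical cost of learning the transitions, and our bound on it does not depend on $p$.

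\appendix

\section{Reward Averaging Time and Span}\label{app:tau}

This appendix only reconciles definitions and is not used in the proofs above. Fix a weakly communicating kernel $q$. The reward averaging time \citep{Dong2022} of an average-optimal policy $\pi$ is $\sup_{k,s}|D_k(s)|$, where
\[
D_k(s)=\E_{\pi,q}\Big[\sum_{t=0}^{k-1}R_{t+1}\,\Big|\,S_0=s\Big]-k\lambda_q.
\]
This number can differ between average-optimal policies.

\medskip\noindent\textbf{Averaging time bounds the span.}
Every finite MDP has a stationary policy that is $\beta$-discounted-optimal for all $\beta$ sufficiently close to one, and this policy is average-optimal (\citealp{Blackwell1962}; \citealp[Chapter 10]{Puterman1994}). Suppose its averaging time is at most $\tau$. This holds in particular if $\tau$ bounds the averaging times of all optimal policies, or of all policies, as in the abstract of \citet{Xu2024}. For $\beta$ close to one, summation by parts shows that the centered optimal $\beta$-discounted value satisfies
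\[
h^\beta=\sum_{k\ge0}\beta^k(D_{k+1}-D_k)=(1-\beta)\sum_{k\ge1}\beta^{k-1}D_k\in[-\tau,\tau]^{\mc S}.
\]
Let $w$ be a limit point of $h^\beta$ as $\beta\uparrow1$. Passing to the limit in the discounted Bellman equation shows that $w$ solves \eqref{eq:optimality}. Hence $v=w+\tau$ is a solution with values in $[0,2\tau]$.

\medskip\noindent\textbf{The optimal policy cannot be chosen freely.}
If $\tau$ were allowed to be the averaging time of just any one average-optimal policy, the bound $\tilde O(\tau S\sqrt{AT})$ would be false. Take states $1,2,3$ with $S_0=1$. Action $a$ always pays $1/2$, and action $b$ pays $1/4$, $1$, and $0$ in the three states respectively. The prior is uniform on two kernels. Under $q_0$, every transition leads to state $1$. Under $q_1$, action $a$ stays in place and action $b$ follows the cycle $1\to2\to3\to1$.

Both kernels are weakly communicating with optimal average reward $1/2$. In both, always playing $a$ is average-optimal and has averaging time $0$. For $\gamma>1/2$, however, $h_{q_1}=(\gamma/2-1/4,\ 1/2,\ 0)$, and the discounted-optimal policy of $q_1$ plays $b$ in state $1$. With probability $1/4$, we have $\rho=q_0$ and $\rho_0=q_1$, and the agent then loses $1/4$ per step until it first resamples. Regret is never negative under $q_0$ and never below $-1/4$ under $q_1$. Thus $\E[\Regret(T)]\ge(1-\gamma^T)/(16p)-1/8$, which grows like $\sqrt T$ when $p=\sqrt{SA/T}$.

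\end{document}
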